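# A Short Proof of the Separability Conditions for Strong and Mixed Parallel Gaussian Interference Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*—We give a short, self-contained proof of the conditions of Choi and Chung for sum-capacity separability of two-user parallel Gaussian interference channels (PGICs). The gains are non-zero, each sub-channel has its own positive power limits, and the sub-channels are either all strong or all mixed in the same direction. One reduction to a single-user feedback code gives every converse bound in both cases. The proof needs no vector capacity theorem, worst-case noise lemma, covariance optimization, or determinant inequality. We also correct the published conditions on the boundaries between their regions, where the strict inequalities must be made non-strict.

## I. INTRODUCTION

The sum capacity of the scalar two-user Gaussian interference channel is known under strong interference [1], [2] and under mixed interference [3]. A PGIC consists of several such channels. Its users may code jointly across the sub-channels or independently on each. The PGIC is called separable if independent coding loses no sum rate.

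Separability was studied for one-sided PGICs in [4]. Choi and Chung [5, Theorems 1 and 2] characterized it for strong and mixed two-sided PGICs. Their last step compares a minimum of sums with a sum of minima and is immediate. The work lies in finding the sum capacity.

For this, [5] starts from the vector capacity theorems of [6] (see also [7]). The converse for a weak link there rests on an extremal inequality for a difference of entropies, a form of the worst-case noise lemma [8]. The resulting expressions must then be maximized over covariance matrices. This takes Hadamard's inequality and, in the mixed case, an inequality between ratios of determinants [5, (21)], whose proof is omitted in [5].

Sankar *et al.* [9] obtained the corresponding capacities for ergodic fading. Zhu and Chen [10] treated discrete memoryless channels with mixed interference by single-letterization. Rioul [11] derived the scalar corner points, using data processing of information for a strong link and of divergence for Sato's corner on a weak link. These works handle the different interference regimes in separate results.

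Here a single argument gives all the converse bounds. Any interference code is also a code for one sender, who holds both messages and uses one round of feedback to send a linear estimation error. The estimator depends only on the gains and power limit of its own sub-channel. Correlations across time or across sub-channels therefore never enter, and the converse comes down to computing one variance.

The closest earlier idea is due to Kramer [12], who extended Sato's argument [1] with a genie that lets one receiver decode both messages. For a single sub-channel, Lemma 1 below is Kramer's sum-rate bound. Sending an estimation error with the help of feedback is the device of Schalkwijk and Kailath [13], and the closing entropy count is Shannon's converse for feedback channels [14]. Our contribution is to cast the genie in this explicit form, which removes the vector theory from the separability problem. The achievability argument is standard [15, Ch. 6], [16], and is included in full. The final comparison is that of [5].

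Section II fixes the model. Section III derives the sum capacities and the separability conditions, and Section IV concludes.

## II. CHANNEL MODEL

There are $M$ real sub-channels. Over $n$ channel uses, each signal is an $M\times n$ array whose $m$-th row belongs to sub-channel $m$. The outputs are

$$\mathbf Y_1=\mathbf H_{11}\mathbf X_1+\mathbf H_{21}\mathbf X_2+\mathbf N_1,\tag{1}$$

$$\mathbf Y_2=\mathbf H_{12}\mathbf X_1+\mathbf H_{22}\mathbf X_2+\mathbf N_2.\tag{2}$$

Here $\mathbf H_{kl}=\mathrm{diag}(h_{kl,1},\dots,h_{kl,M})$ has non-zero diagonal entries. Each $\mathbf N_k$ has independent $\mathcal N(0,1)$ entries and is independent of the inputs.

The messages $W_1,W_2$ are independent, and $W_k$ is uniform on $\lceil 2^{nR_k}\rceil$ values. Transmitter $k$ maps $W_k$ to a codeword $\mathbf X_k$ whose $m$-th row has squared norm at most $nP_{km}$, where $P_{km}>0$. Receiver $k$ estimates $W_k$ from $\mathbf Y_k$ with average error probability $\lambda_{k,n}$. A rate pair is achievable if some sequence of codes makes both error probabilities tend to zero.

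The sum capacity under joint coding, $\mathcal C_{\rm J}$, is the supremum of $R_1+R_2$ over achievable pairs. The sum capacity under independent coding, $\mathcal C_{\rm I}$, is the total of the sum capacities of the $M$ individual sub-channels. The PGIC is *separable* if $\mathcal C_{\rm J}=\mathcal C_{\rm I}$.

Put

$$a_m=\frac{h_{12,m}^2}{h_{11,m}^2},\qquad b_m=\frac{h_{21,m}^2}{h_{22,m}^2},\qquad s_m=h_{11,m}^2P_{1m},\qquad q_m=h_{22,m}^2P_{2m}.$$

The PGIC is *strong* if $a_m\ge1$ and $b_m\ge1$ for all $m$. It is *mixed* if $a_m\ge1$ and $b_m\le1$ for all $m$. The opposite mixed case follows by exchanging the users.

## III. SUM CAPACITY

We first prove an upper and a lower bound that hold for every PGIC. They meet when the PGIC is strong or mixed.

*Notation 1:* Logarithms are to base 2, $x^+=\max(x,0)$, and $\gamma(x)=\frac12\log(1+x)$. With the letters of [5], let

$$A_m=\gamma(s_m),\quad B_m=\gamma(a_ms_m),\quad C_m=\gamma(b_mq_m),\quad D_m=\gamma(q_m),$$

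$$E_m=\gamma(s_m+b_mq_m),\quad F_m=\gamma(a_ms_m+q_m),\quad G_m=E_m-C_m=\gamma\Big(\frac{s_m}{1+b_mq_m}\Big).$$

Dropping the subscript means summing over $m$, so that $A=\sum_m A_m$.

The *variance of a row* is the average of the variances of its $n$ entries. If row $m$ of an array $\mathbf V$ has variance at most $v_m$ for each $m$, then

$$h(\mathbf V)-h(\mathbf N_1)\le\frac n2\sum_{m}\log v_m.\tag{3}$$

This is the usual single-user bound. It follows from subadditivity of entropy, the scalar inequality $h(V)\le\frac12\log(2\pi e\operatorname{Var}V)$, and concavity of the logarithm.

*Lemma 1:* Every PGIC, even one with some cross gains equal to zero, satisfies

$$\mathcal C_{\rm J}\le\sum_{m}\big[E_m+(D_m-C_m)^+\big].\tag{4}$$

*Proof:* Take a sequence of codes with vanishing error probabilities. All scalars below act row by row. In row $m$, write $c=h_{21,m}$, $d=h_{22,m}$, $P=P_{2m}$, and

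$$t=\sqrt{(d^2-c^2)^+},\qquad \kappa=\frac{cP}{1+c^2P}.$$

Let $\mathbf Z$ be a new, independent array of standard Gaussian noise, and define

$$\mathbf U=\mathbf Y_1-\mathbf H_{11}\mathbf X_1=c\mathbf X_2+\mathbf N_1,\qquad \mathbf T=t(\mathbf X_2-\kappa\mathbf U)+\mathbf Z.\tag{5}$$

Thus $\mathbf T$ is what arrives when a sender who knows both messages, and learns $\mathbf Y_1$ by feedback, sends the scaled estimation error over $M$ extra Gaussian channels.

*Both messages can be decoded from $(\mathbf Y_1,\mathbf T)$.* First apply decoder 1. If it is correct, we know $\mathbf U$, and hence also $\mathbf T+t\kappa\mathbf U=t\mathbf X_2+\mathbf Z$. Combine these into

$$\frac{d}{c^2+t^2}\big[c\mathbf U+t(t\mathbf X_2+\mathbf Z)\big]=d\mathbf X_2+\frac{d\,(c\mathbf N_1+t\mathbf Z)}{c^2+t^2}.\tag{6}$$

The noise on the right has independent Gaussian entries of variance $d^2/(c^2+t^2)\le1$. Add independent Gaussian noise to raise this variance to 1. Also add $\mathbf H_{12}$ times an independently drawn codeword of user 1. These additions turn the right side of (6) into an array that has the same joint law with $W_2$ as $\mathbf Y_2$ has. Now apply decoder 2. By the union bound, the procedure fails with probability at most $\lambda_{1,n}+\lambda_{2,n}$.

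*The variances limit the rate.* Row $m$ of $\mathbf Y_1$ has variance at most $2^{2E_m}$. Since

$$\mathbf X_2-\kappa\mathbf U=\frac{\mathbf X_2-cP\,\mathbf N_1}{1+c^2P},$$

row $m$ of $\mathbf T$ has variance at most

$$1+t^2\,\frac{P+c^2P^2}{(1+c^2P)^2}=\frac{1+(c^2+t^2)P}{1+c^2P}=2^{2(D_m-C_m)^+}.$$

The messages and $\mathbf Y_1$ determine $\mathbf T-\mathbf Z$, so $h(\mathbf Y_1,\mathbf T\mid W_1,W_2)=h(\mathbf N_1)+h(\mathbf Z)$. Fano's inequality and (3) now give

$$\begin{aligned}
n(R_1+R_2)-o(n)&\le I(W_1,W_2;\mathbf Y_1,\mathbf T)\\
&\le h(\mathbf Y_1)-h(\mathbf N_1)+h(\mathbf T)-h(\mathbf Z)\\
&\le n\sum_m\big[E_m+(D_m-C_m)^+\big].\qquad\blacksquare
\end{aligned}$$

*Corollary 1:* Every PGIC satisfies $\mathcal C_{\rm J}\le A+D$. If $a_m\ge1$ for all $m$, then also $\mathcal C_{\rm J}\le F$.

*Proof:* Setting $\mathbf H_{21}=0$ cannot lower $\mathcal C_{\rm J}$, because receiver 1 can generate the interference itself from a randomly drawn codeword of user 2. For that channel, (4) reads $A+D$. Next, (4) with the users exchanged reads $\sum_m[F_m+(A_m-B_m)^+]$, which equals $F$ when all $a_m\ge1$. ∎

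*Lemma 2:* Every PGIC satisfies

$$\mathcal C_{\rm J}\ge\min\big(A+D,\ F,\ \max(E,\ D+G)\big).\tag{7}$$

*Proof:* The right side is $D+r$, where $r=\min(A,\,F-D,\,\max(E-D,G))>0$. Fix $0<R_1<r$ and $0<R_2<D$. Then

$$R_1<G\quad\text{or}\quad(R_1<A\ \text{ and }\ R_1+R_2<E),\tag{8}$$

$$R_2<D\quad\text{and}\quad R_1+R_2<F.\tag{9}$$

Choose $\delta,\epsilon>0$ so that (8) and (9) hold with margin greater than $\epsilon$ at the powers $(1-\delta)P_{km}$. For the rest of this proof, evaluate $A,\dots,G$ at those powers. Draw all codeword entries independently, with law $\mathcal N(0,(1-\delta)P_{km})$ in row $m$ for user $k$.

Using the densities of $\mathbf Y_1$ in this ensemble, put

$$L_1=\frac{p(\mathbf y|\mathbf x_1)}{p(\mathbf y)},\qquad L_2=\frac{p(\mathbf y|\mathbf x_1,\mathbf x_2)}{p(\mathbf y|\mathbf x_2)},\qquad L_3=\frac{p(\mathbf y|\mathbf x_1,\mathbf x_2)}{p(\mathbf y)}.$$

Receiver 1 accepts a codeword $\mathbf x_1$ if $L_1>2^{n(R_1+\epsilon)}$, or if some codeword $\mathbf x_2$ gives both $L_2>2^{n(R_1+\epsilon)}$ and $L_3>2^{n(R_1+R_2+\epsilon)}$. It outputs the accepted message if there is exactly one.

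For the transmitted pair, $\frac1n\log L_i$ tends in probability to $G$, $A$, $E$ for $i=1,2,3$, by the law of large numbers. By (8), the correct message is accepted with probability tending to 1.

For a wrong $\mathbf x_1$, independence gives $\mathbb E L_1=1$. It also gives $\mathbb E L_2=1$ for the transmitted $\mathbf x_2$, and $\mathbb E L_3=1$ for every other $\mathbf x_2$. By Markov's inequality and the union bound, some wrong message is accepted with probability at most $3\cdot2^{-n\epsilon}$.

Receiver 2 uses the same rule with the users exchanged. Its last two limits are $D$ and $F$, so it succeeds by (9). Finally, each encoder sends zero in place of any codeword that violates a power limit, an event of vanishing probability. Some choice of codebooks therefore has $\lambda_{1,n}+\lambda_{2,n}\to0$. ∎

### A. Sum capacity of strong and mixed PGICs

*1) Strong PGIC:*

*Lemma 3:* A strong PGIC has

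$$\mathcal C_{\rm J}=\min(A+D,\ E,\ F),\qquad \mathcal C_{\rm I}=\sum_m\min(A_m+D_m,\ E_m,\ F_m).\tag{10}$$

*Proof:* Here $C_m\ge D_m$, so (4) reads $\mathcal C_{\rm J}\le E$. Corollary 1 supplies the other two upper bounds, and (7) attains their minimum. The case $M=1$, applied to each sub-channel, gives $\mathcal C_{\rm I}$. ∎

*2) Mixed PGIC:*

*Lemma 4:* A mixed PGIC has

$$\mathcal C_{\rm J}=\min(F,\ D+G),\qquad \mathcal C_{\rm I}=\sum_m\min(F_m,\ D_m+G_m).\tag{11}$$

*Proof:* Here $C_m\le D_m$, so (4) reads $\mathcal C_{\rm J}\le D+G$. Corollary 1 gives $\mathcal C_{\rm J}\le F$, and (7) attains the minimum because $G\le A$. Again the case $M=1$ gives $\mathcal C_{\rm I}$. ∎

*Remark 1:* The codebooks in Lemma 2 have independent entries. The sum-rate optimality of diagonal covariance matrices for strong and mixed PGICs, an intermediate step in [5], is thus a consequence here.

### B. Separability

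For any finite array of numbers $u_{jm}$,

$$\min_j\sum_m u_{jm}-\sum_m\min_i u_{im}=\min_j\sum_m\Big(u_{jm}-\min_i u_{im}\Big).\tag{12}$$

Every summand on the right is non-negative. Hence a strong or mixed PGIC is separable exactly when one and the same term attains the minimum on every sub-channel, in (10) or (11) respectively.

*1) Strong PGIC:*

*Theorem 1:* A strong PGIC, with non-zero gains and positive per-sub-channel power limits, is separable if and only if at least one of the following holds:

$$b_m\ge1+s_m\quad\text{and}\quad a_m\ge1+q_m\qquad\text{for all }m,\tag{13}$$

$$b_m\le1+s_m\quad\text{and}\quad a_m\ge1+\frac{q_m}{s_m}(b_m-1)\qquad\text{for all }m,\tag{14}$$

$$a_m\le1+q_m\quad\text{and}\quad a_m\le1+\frac{q_m}{s_m}(b_m-1)\qquad\text{for all }m.\tag{15}$$

*Proof:* The terms $A_m+D_m$, $E_m$, $F_m$ equal $\gamma(s_m+q_m+x)$ at

$$x=s_mq_m,\qquad x=(b_m-1)q_m,\qquad x=(a_m-1)s_m,$$

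respectively. Conditions (13), (14), (15) say that the first, second, or third of these values is smallest for every $m$. Since $\gamma$ is increasing, (10) and (12) give the result. ∎

*2) Mixed PGIC:*

*Theorem 2:* A mixed PGIC ($a_m\ge1\ge b_m$ for all $m$), with non-zero gains and positive per-sub-channel power limits, is separable if and only if

$$a_m\le\frac{1+q_m}{1+b_mq_m}\qquad\text{for all }m\tag{16}$$

or

$$a_m\ge\frac{1+q_m}{1+b_mq_m}\qquad\text{for all }m.\tag{17}$$

*Proof:* We have $F_m-D_m=\gamma\big(a_ms_m/(1+q_m)\big)$ and $G_m=\gamma\big(s_m/(1+b_mq_m)\big)$. So (16) says that $F_m\le D_m+G_m$ for all $m$, and (17) says that $F_m\ge D_m+G_m$ for all $m$. Apply (11) and (12). ∎

*Remark 2:* The statements in [5] have strict inequalities in the first part of (14), in both parts of (15), and in (17). This assigns a sub-channel with tied minimal terms to only one region. Theorems 1 and 2 therefore give the sufficiency claims of [5] in all cases, and the necessity claims whenever no such tie occurs.

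With ties, the printed necessity claims are false. Take $M=2$, with all powers and gains equal to 1 except as follows.

- If $h_{21,2}=2$, the PGIC is strong and satisfies (15). In the notation of [5], its first sub-channel lies only in $\mathfrak S_{2m}$ and its second only in $\mathfrak S_{3m}$.
- If instead $h_{12,2}=2$, the PGIC is mixed and satisfies (17). Its first sub-channel lies only in $\mathfrak M^{[1]}_{1m}$ and its second only in $\mathfrak M^{[1]}_{2m}$.

Both examples have $\mathcal C_{\rm J}=\mathcal C_{\rm I}=\log3$. For the strong case, the correct non-strict comparison of rates already appears inside the proof in [5].

*Remark 3:* The asymptotic separability at low power [5, Lemmas 3 and 5] also follows. Each per-sub-channel term in (10) and (11) is at least $\gamma(s_m+q_m)$, while $\mathcal C_{\rm J}\le A+D$. Since $x/(1+x)\le\ln(1+x)\le x$, every strong or mixed PGIC satisfies

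$$1\le\frac{\mathcal C_{\rm J}}{\mathcal C_{\rm I}}\le1+\max_m(s_m+q_m).$$

For fixed gains, the right side tends to 1 as the powers tend to zero.

## IV. CONCLUSION

We have proved the sum-capacity separability conditions for strong and mixed two-user PGICs under per-sub-channel power limits, including the boundary cases. The whole converse comes from the extra output in (5), which lets one receiver decode both messages at a cost of at most $(D_m-C_m)^+$ bits on sub-channel $m$. The remaining tools are Fano's inequality, the scalar maximum-entropy bound, and random coding.
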